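# Real-Time Heuristic Search: A Sliding-Tile Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Korf's convergence theorem for Learning-RTA\* (LRTA\*). The setting is a finite graph with positive edge costs in which every state can reach a goal. The theorem assumes that the initial heuristic values never overestimate and are zero at goals, and that starting states and ties are chosen at random. It asserts that, with probability one, the values eventually become exact on every optimal path from an initial state. The proof treats the table of values as a sliding tile puzzle whose blank is the agent. The original tiles can slide only finitely often, and every later tile records the cost of an actual route to a goal. The heuristic need not be consistent, table entries may decrease, and no separate termination argument is required. The same picture gives a one-paragraph proof that RTA\* and LRTA\* reach a goal in such graphs with arbitrary finite heuristic values.

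## 1 Introduction

A real-time search agent repeatedly moves to its most promising neighbor and revises its estimate for the state it has left. Korf [1, 2] showed that such an agent reaches a goal, and that over repeated trials LRTA\* learns exact distances along all optimal paths. Our aim is a simpler proof of the second result, Theorem 3 of [1]. We also reprove the first, Theorem 2 of [1]. The local optimality theorem of that paper is a separate matter and is not treated here.

Earlier proofs follow the value held at a fixed state. Korf argues that an inconsistent entry is eventually repaired, which leaves one to show that later updates do not keep undoing the repair. Barto, Bradtke and Singh [3] restrict attention to the states visited infinitely often and appeal to the convergence theorem for asynchronous dynamic programming.

The shortest elementary arguments we know assume that entries never decrease. Bulitko and Lee [4] bound each increase from below and deduce that some trial makes no update. Another argument, which we attribute from memory to Edelkamp and Eckerle [5], takes termination as given and notes that a trial permanently corrects the last wrong entry it meets. In both cases a further step is needed to reach *every* optimal path. Both also require a consistent heuristic or an altered update rule: under the hypotheses of [1], an entry can fall and an exact entry can become wrong. Recent work of Thomas and Ruml [6, 7] addresses completeness for wider families of algorithms.

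We follow a value as it is passed from state to state. Seen this way, values always increase, by at least one edge cost at a time. A single chain of inequalities then shows that the values stay bounded, that they become exact, and that every optimal move eventually ties for best.

The closest earlier idea is the potential argument in which the sum of the table entries, less the entry of the current state, pays for the agent's travel. Versions of it are due to Ishida and Korf [8], Koenig and Simmons [9], and Shimbo and Ishida [10]. That potential is the total of the numbers on our tiles. What we add is to keep the tiles separate and ask where each came from, so that the same device proves exactness. The use of infinitely visited states follows [3], and reading a label as the cost of a walk is familiar from the Bellman–Ford algorithm.

## 2 Search as a Sliding Tile Puzzle

A *problem space* is a finite directed graph with positive real edge costs c(x,y) and a set of goal states, such that some goal is reachable from every state. The *neighbors* of x are its successors. Let ε be the smallest edge cost, and let d(x) be the exact distance from x to the nearest goal. We leave self-loops aside until Section 5, where they are shown to be harmless.

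The agent keeps a table of real values h(x). Initially h(x) is the value returned by the heuristic function, which as in [1] includes any lookahead. A *trial* starts at some state and ends when the agent is at a goal. At a non-goal state x the agent computes the *best value*

$$v=\min_{y\text{ a neighbor of }x}\,\bigl[c(x,y)+h(y)\bigr],$$

stores a finite number no smaller than v as h(x), and moves to a neighbor y attaining the minimum. The algorithms below differ only in the number they store. The table is kept from one trial to the next.

### 2.1 Old and New Tiles

Put a tile on each state, showing that state's initial value, and call these tiles *old*. Then handle the tiles as follows.

- When a trial starts, discard the tile on the starting state.
- When the agent moves from x to y, slide the tile on y to x and relabel it with the number stored at x.
- When the trial ends at a goal, put a *new* tile there, showing that goal's value.

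Thus the agent is the blank of the puzzle, and every other state carries one tile showing its current table entry. Since the stored number is at least v = c(x,y) + h(y), **each slide raises the number on a tile by at least the cost of the edge crossed.**

**Lemma 1.** *(a) For any number B, only finitely many moves with v ≤ B slide an old tile. (b) If goals have value zero, a move from x that slides a new tile has v ≥ d(x).*

**Proof:** (a) Such a move slides a tile showing less than B. There are finitely many old tiles, and each gains at least ε whenever it slides.

(b) The tile started at a goal showing zero, and it has travelled backward along edges to x. Its track, reversed, is a walk from x to a goal, and v is at least the cost of that walk. ∎

## 3 Real-Time-A\*

RTA\* stores the second smallest of the numbers c(x,y) + h(y), which is at least v. If x has only one neighbor, we let it store any finite number no smaller than v. Section 5 discusses storing infinity instead.

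### 3.1 Completeness of RTA\*

Here the initial values and the tie-breaking are arbitrary. Call a state *recurrent* if it is visited infinitely often.

**Theorem 1.** *Suppose the graph is finite, edge costs are positive, heuristic values are finite, and every state can reach a goal. Then a trial of RTA\*, or of any algorithm of the form in Section 2, reaches a goal.*

**Proof:** Lay out the tiles at the start of the trial, and suppose it never ends. Then all tiles are old, some state is recurrent, and no goal is. A path from a recurrent state to a goal therefore contains an edge from a recurrent state x to a nonrecurrent state z. Eventually h(z) stops changing. From then on, each of the infinitely many moves from x has v at most the constant c(x,z) + h(z). This contradicts Lemma 1(a). ∎

## 4 Learning-RTA\*

LRTA\* stores the best value v itself. As an example, take the path s → a → b → g with unit costs and goal g, and start every trial at s. New tiles are shown in brackets.

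| | s | a | b | g |
|---|---|---|---|---|
| initially | 3 | 0 | 0 | 0 |
| after trial 1 | 1 | 1 | 1 | [0] |
| after trial 2 | 2 | 2 | [1] | [0] |
| after trial 3 | 3 | [2] | [1] | [0] |
| after trial 4 | [3] | [2] | [1] | [0] |

The entry at s starts out exact and then falls. The tiles, which travel down the diagonals, only rise.

### 4.1 Convergence of LRTA\*

Fix a nonempty set of initial states, and begin another trial whenever one ends. The agent makes two kinds of choices: the initial state of a trial, and a neighbor among those tied for best. We call these choices *random* if, whatever has happened so far, each available option has probability at least some fixed p > 0. Uniform choices are an example.

With probability one such a run is *fair*, meaning that any option available infinitely often is taken infinitely often. Indeed, the chance that a given option is declined on k successive opportunities, beginning with its j-th, is at most (1−p)^k. This tends to zero, and there are only countably many pairs of an option and an index j. Fairness is all that we use of randomness.

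An *optimal path* from x is a path of cost d(x) from x to a goal. Each of its steps goes from a non-goal state u to an *optimal neighbor* of u, that is, a neighbor z with c(u,z) + d(z) = d(u).

**Theorem 2.** *Suppose the graph is finite, edge costs are positive, and every state can reach a goal. Let the initial values satisfy h ≤ d, with h = 0 at goals. Then in every fair run of LRTA\*, and hence with probability one under random choices, every trial ends, and after finitely many moves h = d holds permanently along every optimal path from an initial state.*

**Proof:** Consider a move from x, and let z be any optimal neighbor of x. If h ≤ d before the move, then

$$v\;\le\;c(x,z)+h(z)\;\le\;c(x,z)+d(z)\;=\;d(x).\tag{1}$$

So h ≤ d is preserved, and (1) holds at every move.

In particular v ≤ max d. By Lemma 1, all but finitely many moves slide a new tile, and these have v ≥ d(x). At such a move (1) is an equality throughout: *the value stored at x is exact, and z is tied for best.*

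Hence a recurrent non-goal state eventually keeps its exact value, and by fairness all its optimal neighbors are recurrent. Goals are exact from the outset. It follows that every state on an optimal path from a recurrent state is recurrent and eventually exact.

Some state is recurrent, since the graph is finite, and so some goal is recurrent. Thus infinitely many trials are completed, and by fairness every initial state is recurrent. ∎

This proof does not use Theorem 1. Counting the slides also gives a bound that needs no fairness and does not depend on how close two distinct path costs may be.

**Corollary 1.** *Take the graph and initial values h₀ as in Theorem 2, with no self-loops, and let D = max d. However starting states and ties are chosen, at most Σᵤ (D − h₀(u))/ε moves of LRTA\*, over all trials together, store an inexact value or go to a nonoptimal neighbor.*

**Proof:** The old tile that starts on u never shows more than D, so it slides at most (D − h₀(u))/ε times. Any other move, say from x to y, slides a new tile and stores v = d(x). Before the slide that tile showed the cost of a walk from y to a goal. Hence c(x,y) + d(y) ≤ v = d(x), and y is an optimal neighbor. ∎

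## 5 Other Conventions

**Self-loops.** A move along a loop at x slides no tile. It changes only h(x), raising it by at least ε. Since x has another neighbor, whose value meanwhile stays fixed, only finitely many loop moves occur in a row. In Theorem 2 they preserve h ≤ d by (1). The proofs of both theorems therefore apply as written to the remaining moves.

**Entries that never decrease.** Later versions of LRTA\* often store max(h(x), v) [4]. This number is at least v, and by (1) it is at most d(x). The proof of Theorem 2 thus covers this rule too.

**An infinite second best value.** When every edge has a reverse, RTA\* may treat a missing second best value as infinite. Call a state *live* if its value is finite. By induction on the moves, the agent is at a live state, and every live state has a path of live states to a goal. Indeed, the agent then has a live neighbor and moves to one. The state it leaves dies only if it has just one live neighbor, in which case it is interior to no simple live path. Dead states stay dead, so the live set is eventually constant. Choosing the path in the proof of Theorem 1 within that set makes h(z) finite, and the proof goes through.

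## 6 Conclusions

A move of LRTA\* carries one value backward across one edge and adds the cost of that edge. In a finite problem space with non-overestimating values that are zero at goals, the initial guesses can be carried only finitely often, and the values that come from goals are exact. With random starts and ties, Korf's convergence theorem follows from these two facts and inequality (1). The proof applies to his original update rule, on directed graphs with real costs and possibly inconsistent heuristics. It needs no monotonicity of the table, no lower bound on the size of an update, and no result from dynamic programming.

## References

[1] R. E. Korf. Real-time heuristic search: New results. *Proceedings of AAAI-88*, 139–144, 1988.

[2] R. E. Korf. Real-time heuristic search. *Artificial Intelligence* 42:189–211, 1990.

[3] A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72:81–138, 1995.

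[4] V. Bulitko and G. Lee. Learning in real-time search: A unifying framework. *Journal of Artificial Intelligence Research* 25:119–157, 2006. arXiv:1110.4076.

[5] S. Edelkamp and J. Eckerle. New strategies in learning real time heuristic search. *AAAI Workshop on On-Line Search*, 1997.

[6] D. Wild Thomas and W. Ruml. Real-time cost-algebraic heuristic search. *Proceedings of the International Symposium on Combinatorial Search* 18:162–170, 2025.

[7] D. Wild Thomas and W. Ruml. Learning, commitment, and completeness in real-time heuristic search. *Proceedings of the International Symposium on Combinatorial Search* 19, 2026. doi:10.1609/socs.v19i1.43085.

[8] T. Ishida and R. E. Korf. Moving target search. *Proceedings of IJCAI-91*, 1991.

[9] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. *Proceedings of AAAI-93*, 1993.

[10] M. Shimbo and T. Ishida. Controlling the learning process of real-time heuristic search. *Artificial Intelligence* 146:1–41, 2003.
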